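\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\vol{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large\bf Guided Bi-coordinate Method for Non-Smooth\\[4pt]
Resource Allocation Problems\\[4pt]
Whose Data Change at Every Step}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider minimization of a locally Lipschitz function of $n$ variables under
box constraints and one linear equation when only approximate data are
available. Konnov proved that a selective bi-coordinate method converges with no
concordance between its tolerances and the data errors. His theorem requires
the approximations to be smooth, their gradients to converge, and each of them
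to stay fixed for as long as the method needs it. We remove all three
requirements. Our randomized method uses only observed values of the cost
function. Their bias may be chosen anew at each observation, even by an
adversary, and may vanish arbitrarily slowly, while their variance need only be
bounded. Almost surely, all limit points are stationary. In addition, each stage
has polynomial length and turns an unknown bias $\eta$ into a stationarity gap of
order $n\eta$, up to a logarithmic factor and a chosen tolerance. For convex
functions the same estimate holds for the error in value, and there the factor
$n$ is optimal up to logarithms.

{\bf Key words:} Resource allocation, non-stationary data, non-smooth functions,
bi-coordinate variations, threshold control, unknown error level.
\end{abstract}

{\bf MSC codes:} 90C30, 90C56, 90C26, 90C60, 91B32

\section{Introduction}\label{s1}

The distribution of one resource among $n\ge2$ elements of a system leads to the
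problem
\begin{equation}\label{eq:1}
\min_{x\in D}\to f(x),\qquad
D=\{x\in X\mid\langle a,x\rangle=\beta\},\quad
X=\prod_{i=1}^n[\alpha'_i,\alpha''_i].
\end{equation}
We write $f^*$ for its optimal value and $D^*$ for its solution set. The simplest
move that preserves the equation is a {\em bi-coordinate variation}, that is, a
transfer between two elements. For smooth problems with exact data, methods based
on such moves are well understood; see \cite{Bec14,NP14,Kon17,RMS23}.

In applications $f$ may be non-smooth, and only approximations $f_l$ and $D_l$ may
be known. Konnov \cite{Kon16} proposed a two-level method (BCV) for this case. By
\cite[Theorem 1]{Kon16}, each of its stages is finite, all limit points of the
stage outputs are stationary, and their values tend to $f^*$ if $f$ is
semi-convex. No {\em concordance rule} is needed: the tolerances of the method are
unrelated to the errors in the data. However, the functions $f_l$ must be smooth,
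and their gradients must approach generalized gradients of $f$. Also, the data
must remain frozen during a stage, whose length is not bounded in advance. We show
in Section~\ref{s3} that (BCV) fails if either of the last two requirements is
dropped.

Later work on non-smooth non-convex problems gives polynomial bounds for finding
approximate stationary points in the sense of Goldstein \cite{Gol77}; see
\cite{ZLJ20,KS24} and, for constrained problems, \cite{LCLL24,BK26}. These bounds
assume exact or unbiased information. Biased values have been treated with a
prescribed smoothing radius \cite{PK25}, with known error bounds \cite{BCZ26}, or
with an accuracy regulated by the method \cite{CLL26}. Obtaining convergence in
these ways calls for a concordance rule; for instance, a smoothing radius has to
decrease more slowly than the error.

The closest quantitative results concern a fixed function lying within $\eta$ of
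the true one. For convex $f$, Belloni et al.\ \cite{BLNR15} reach accuracy
$O(n\eta)$ by simulated annealing, and Risteski and Li \cite{RL16} give matching
lower bounds, up to logarithms, at high accuracy. For smooth non-convex $f$, see
\cite{ZLC17,JLGJ18}, where the parameters are set for a target accuracy and the
error is assumed small relative to it. The random walk arguments of
\cite{BLNR15,ZLC17} rely on a stationary distribution, which is no longer
available when the errors change in time.

The goal of this paper is to obtain the conclusions of \cite[Theorem 1]{Kon16}
without smoothness, convergence of gradients, or frozen data, and still without
concordance rules. Theorem~\ref{thm:1} does so, with probability one, under an
assumption that contains the one in \cite{Kon16}. Mere convergence could also be
achieved by exhaustive search at a cost exponential in $n$, so the essential part
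of the theorem is quantitative. Up to logarithmic factors and powers of a bound
on the values, a stage with tolerance $\delta$ needs $O(n^3\delta^{-4})$
observations. With high probability it ends at a point whose stationarity gap is
\[
O\Bigl(n(\eta+\delta)\ln^{3/2}\frac{nMR}{\eta+\delta}\Bigr)
\]
when $\eta+\delta$ is small. Here $\eta$ is the largest bias during the stage, $M$
is a Lipschitz constant, and $R$ bounds the diameter of the feasible set. The
method knows neither $\eta$ nor $M$. We know of no earlier estimate of this kind
for errors that change at every observation.

The method chooses its observation points from a Gaussian distribution whose mean
and shape are adjusted by a threshold rule. Such adjustment is the basis of natural
evolution strategies \cite{WSG14}; see also \cite{LG23} for convex bandit
problems. Our merit function is a penalized form of the free energy used in
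variational Gaussian approximation \cite{OA09}. The main new step is
Lemma~\ref{lm:4}. Near a non-stationary point, the distribution can be moved
downhill and stretched at the same time, so that the gain in entropy outweighs the
bias. Volume-expanding vector fields were used for a related purpose in
\cite{ZLC17}.

The wider scope has a price. The allocation still changes by bi-coordinate
variations, but they are guided by an auxiliary matrix instead of a comparison of
two partial derivatives. Hence the method is much more expensive than (BCV). We
count observations and variations, but not arithmetic operations, and we make no
attempt to optimize constants.

\section{Basic preliminaries and assumptions}\label{s2}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius
norm of a matrix, $\pi_D$ is the projection onto $D$, and $d_H$ is the Hausdorff
distance. By $\partial f(x)$ and $f^{\uparrow}(x;d)$ we denote the generalized
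gradient and the generalized directional derivative \cite{Cla83}. We use the mean
value theorem \cite[Theorem 2.3.7]{Cla83}: if $f$ is Lipschitz near $[x,y]$, then
$f(y)-f(x)=\langle g,y-x\rangle$ for some $z\in[x,y]$ and $g\in\partial f(z)$.

A point $x^*\in D$ is {\em stationary} if it solves the variational inequality
\begin{equation}\label{eq:VI}
\exists g^*\in\partial f(x^*):\quad \langle g^*,x-x^*\rangle\ge0\quad\forall x\in D.
\end{equation}
The function $f$ is {\em semi-convex} if $f^{\uparrow}(x;y-x)\ge0$ implies
$f(y)\ge f(x)$ for $x,y\in X$. In this case each stationary point belongs to $D^*$.

Let $D_l=\{x\in X_l\mid\langle a^l,x\rangle=\beta_l\}$, where
$X_l=\prod_i[\alpha'_{il},\alpha''_{il}]$. The assumptions of \cite{Kon16} are as
follows.

\smallskip
{\bf (A1)} {\em $D\ne\varnothing$, $X$ is bounded, all $a_i$ are positive, and $f$
is Lipschitz near each point of $X$.}

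{\bf (A2)} {\em $D_l\neq\varnothing$, $a^l_i>0$, and
$-\infty<\alpha'_{il}<\alpha''_{il}<\infty$ for all $i$ and $l$. The data
$a^l,\beta_l,\alpha'_{il},\alpha''_{il}$ converge to
$a,\beta,\alpha'_i,\alpha''_i$.}

{\bf (A3)} {\em Each $f_l$ is continuously differentiable near $X_l$. If
$y^l\in D_l$ and $y^l\to\bar y$, then $f'_l(y^l)$ converges to an element of
$\partial f(\bar y)$.}
\smallskip

We keep (A1) and (A2). At stage $l$, our method only makes {\em observations}: it
chooses a point $y\in D_l$ and receives a number $F$. Let $\mathcal F$ be the
history before $F$ is received, including all random vectors drawn by the method
so far. Each newly drawn vector is independent of the past. We replace (A3) with
the following condition.

\smallskip
{\bf (A3$'$)} {\em There are numbers $b$ and $\eta_l\to0$, and functions
$\varphi_l$, locally Lipschitz near $D_l$ with $|\varphi_l|\le b$ on $D_l$, such
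that:

(a) each observation at stage $l$ satisfies
\[
\bigl|\E[F\mid\mathcal F]-\varphi_l(y)\bigr|\le\eta_l,\qquad
\E[F^2\mid\mathcal F]\le b^2;
\]

(b) if $l_s\nearrow\infty$, $y^s\in D_{l_s}$, $y^s\to\bar y$, and
$g^s\in\partial\varphi_{l_s}(y^s)$, then the distance from $g^s$ to
$\partial f(\bar y)$ tends to zero.}
\smallskip

The method does not know $b$, $\eta_l$, or $\varphi_l$. The main case is
$\varphi_l=f$, where (b) follows from the upper semicontinuity of $\partial f$.
Other functions $\varphi_l$ are allowed in order to cover (A3). Note that the bias
in (a) need not be a function of $y$. It may depend on time and on all previous
actions of the method.

\begin{lemma}\label{lm:1}
Let (A1) and (A2) hold. Then $d_H(D_l,D)\to0$. Any two points of $D_l$ are joined
within $D_l$ by at most $n-1$ bi-coordinate variations.
\end{lemma}
{\bf Proof.} Project $y\in D$ onto $X_l$. Both the displacement and the residual in
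the equation of $D_l$ tend to zero, uniformly in $y$. Since $D_l\ne\varnothing$, we
can remove the residual by moving towards the lower or the upper corner of $X_l$.
The length of this move is at most the absolute residual divided by
$\min_ia^l_i$. The same argument applies with $D$ and $D_l$ interchanged.

For distinct $x,y\in D_l$, there are $i$ and $j$ with $x_i>y_i$ and $x_j<y_j$.
Transfer resource from $i$ to $j$ until one of these coordinates agrees with that
of $y$, and repeat. The last transfer corrects two coordinates. \QED

\begin{proposition}\label{pro:1}
Let (A1) and (A2) hold. Condition (A3\/$'$)(b) implies that the sets
$\partial\varphi_l(y)$, $y\in D_l$, are uniformly bounded. Assumption (A3) implies
(A3\/$'$) with $\eta_l=0$ for exact observations of $\varphi_l=f_l-f_l(c^l)$, where
$c^l$ is any fixed point of $D_l$.
\end{proposition}
{\bf Proof.} Each $\partial\varphi_l$ is bounded on the compact set $D_l$. An
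unbounded sequence of generalized gradients would therefore have a subsequence with
$l_s\nearrow\infty$ and $y^s\to\bar y\in D$, contrary to (b). Now let (A3) hold. Any
sequence in (b) can be completed by the points $\pi_{D_l}(\bar y)$, which tend to
$\bar y$ by Lemma~\ref{lm:1}. Hence (b) holds. Thus the gradients are uniformly
bounded, and so are the functions $\varphi_l$ on $D_l$. \QED

From now on, $M\ge1$ bounds the norms of these generalized gradients, and $R\ge1$
bounds the diameters of the sets $D_l$. In particular, $\varphi_l$ is $M$-Lipschitz
on $D_l$. We measure stationarity of $x\in D_l$ by the gap function
\begin{equation}\label{eq:gap}
\Delta_l(x)=\sup_{u\in D_l}\ \min\bigl\{\langle g,x-u\rangle\ \big|\
g\in\partial\varphi_l(y),\ y\in D_l,\ \|y-x\|\le\|u-x\|\bigr\}.
\end{equation}
Clearly, $0\le\Delta_l(x)\le MR$. This function controls the Goldstein version of
the usual conditional gradient gap (cf.\ \cite{LCLL24}) for all radii at once.
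Indeed, by the minimax theorem, for every $r>0$ there is a vector
\[
g_r\in\operatorname{conv}\bigcup\{\partial\varphi_l(y)\mid y\in D_l,\ \|y-x\|\le r\}
\]
such that $\langle g_r,x-u\rangle\le\Delta_l(x)$ for all $u\in D_l$ with
$\|u-x\|\le r$. Letting $r\to0$, we see that $\Delta_l(x)=0$ implies stationarity of
$x$ for $\varphi_l$ on $D_l$. The converse follows by taking $y=x$ in
(\ref{eq:gap}).

\section{Some examples of applications}\label{s3}

We describe three situations that are covered by (A3$'$) but not by the theorem in
\cite{Kon16}.

\subsection{Portfolio selection from a stream of returns}

Let $f(x)$ be the expectation of a bounded loss of a portfolio $x$, and suppose that
$f$ is Lipschitz. The loss itself may be discontinuous, as is the indicator of a
shortfall. In each period we observe one realized loss. If the distribution of the
returns drifts and approaches its limit in total variation, then (A3$'$) holds with
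$\varphi_l=f$. No rate of this convergence is needed.

\subsection{Markets with stepwise tariffs}

The cost of a commodity sold in small lots is close to a linear function, but its
marginal cost oscillates. As a smooth model, take
$D=\{x\in[-1,1]^2\mid x_1+x_2=0\}$,
\[
f(x)=x_1,\qquad f_l(x)=x_1-\sin(lx_1)/l .
\]
Then $|f_l-f|\le1/l$, whereas $f'_l(0)=0$. If (BCV) starts at the non-stationary
point $0$, it never moves.

\subsection{Markets that react to each transaction}

Let $D=\{x\in[-1,1]^3\mid x_1+x_2+x_3=0\}$. Consider any deterministic method that
starts at $0$ and, at time $t=1,2,\ldots$, makes one bi-coordinate variation that
does not increase
\[
f_t(x)=3\sqrt{(x_1-x_2-s_t)^2+\theta_t^2}-x_1-x_2,\qquad \theta_t=2^{-t}/10,
\]
where $s_t$ is the current value of $x_1-x_2$. A variation changes each coordinate,
and also $x_1+x_2$, by at most $|s_{t+1}-s_t|$. Hence $2|s_{t+1}-s_t|\le3\theta_t$.
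It follows that $s_t$ has a limit $\bar s$ and that no coordinate exceeds $0.15$ in
absolute value. The functions $f_t$ converge uniformly to the convex function
$f(x)=3|x_1-x_2-\bar s|-x_1-x_2$. The limit of the iterates is not stationary,
because $f$ decreases along $(1,1,-2)$. Thus monotone bi-coordinate descent cannot
cope with data that change at every step.

\section{Method and its convergence}\label{s4}

We first introduce the objects used at one stage. Up to Theorem~\ref{thm:1}, we omit
the index $l$ in the data of this stage, so that $D=D_l$, $\varphi=\varphi_l$,
$\eta=\eta_l$, and so on. Put $\varphi^*=\min_D\varphi$. The stage has a tolerance
$\delta\in(0,1]$ and a positive integer parameter $p$. Set
\[
m=n-1,\qquad \nu=30p,\qquad k=\lceil16n^2p^2/\delta^2\rceil,\qquad h=\delta/(256p).
\]

{\em Distributions.} We work with pairs $Z=(v,B)$, where $v\in\mathbb R^n$, $B$ is an
$n\times m$ matrix with rows $B_i$, $a^\top v=0$, and $a^\top B=0$. Let
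$\vol B=(\det B^\top B)^{1/2}$. For a center $x\in D$ and a standard Gaussian vector
$\xi\in\mathbb R^m$, put
\[
Y(Z,\xi)=\pi_D(x+v+B\xi),\qquad \Phi(Z)=\E\,\varphi(Y(Z,\xi)),
\]
\[
H(\xi)=(\xi,\ \xi\xi^\top-I),\qquad G(Z)=\E\,[\varphi(Y(Z,\xi))H(\xi)].
\]
Pairs are treated as matrices with $m+1$ columns. In particular, for
$U=(s,S)\in\mathbb R^m\times\mathbb R^{m\times m}$ we have $Z+BU=(v+Bs,\,B(I+S))$.

Fix a point $c\in D$ and a matrix $\bar B$ with $a^\top\bar B=0$ that maximize
$\vol\bar B$ subject to
\begin{equation}\label{eq:John}
c_i\pm\|\bar B_i\|\in[\alpha'_i,\alpha''_i],\qquad i=1,\ldots,n.
\end{equation}
They define the largest ellipsoid inscribed in $D$. Unless $D$ is a singleton, it
meets the interior of the box, and so $\vol\bar B>0$. Every matrix feasible for this
problem has operator norm at most $R/2$, and hence Frobenius norm at most $(n-1)R$.

{\em Estimates.} We use the following device from \cite{NY83}. Split $(2\nu+1)k$
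successive vectors into consecutive groups of size $k$, and compute the group means.
Their {\em robust mean} is the center of a smallest closed ball that is centered at
one of the group means and contains at least $\nu+1$ of them.

A {\em value estimate} at $y$ is the robust mean of observations at $y$, projected
onto $[-p,p]$. An {\em estimate of $G(Z)$} is the robust mean of the products
$FH(\xi)$, where each $\xi$ is newly drawn and $F$ is observed at $Y(Z,\xi)$.

{\em Trials.} Given a center $x$ and parameters $\varepsilon>0$, $r>0$, and
$\Lambda\ge1$, set
\begin{equation}\label{eq:par}
\rho=e^{-\Lambda},\qquad K=4\sqrt\Lambda,\qquad T=32K\varepsilon,\qquad
\mu=4n\Lambda T=512\,n\Lambda^{3/2}\varepsilon .
\end{equation}
Let $\mathcal C$ be the set of pairs $(v,B)$ such that
\[
x_i+v_i\pm K\|B_i\|\in[\alpha'_i,\alpha''_i]\ \ (i=1,\ldots,n),\qquad
\|v\|+K\|B\|\le r.
\]
This set is convex and compact, and it contains $0$. Its gauge
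$P(Z)=\inf\{t>0\mid Z\in t\mathcal C\}\in[0,\infty]$ is sublinear, and
$\mathcal C=\{Z\mid P(Z)\le1\}$.

\medskip\noindent
{\bf Trial $(x;\varepsilon,r,\Lambda)$.}\\
{\em Step 1:} Set $Z=Z^0=\rho\,(c-x,\ \bar B/K)$. If $Z^0\notin\mathcal C$, stop with
no candidates.\\
{\em Step 2:} Compute an estimate $\hat G$ of $G(Z)$. If some $U=(s,S)$ satisfies
$\|U\|\le h$, $Z+BU\in\mathcal C$, and
\begin{equation}\label{eq:thr}
\langle\hat G,U\rangle-T\tr S+\mu\bigl(P(Z+BU)-P(Z)\bigr)\le-3\varepsilon h,
\end{equation}
take such a $U$ of least norm and replace $Z$ with $Z+BU$. Repeat this step until no
such $U$ exists or $\lceil\mu/(\varepsilon h)\rceil$ replacements have been made.\\
{\em Step 3:} Draw $\lceil3p\nu/\delta\rceil$ independent points $Y(Z,\xi)$ and return
them as candidates.

\medskip
The search for $U$ is a convex problem that needs no observations. Since
$\|S\|\le h<1$, the matrix $B$ always has rank $m$. We can now describe the method of
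guided bi-coordinate variations.

\medskip\noindent
{\bf Method (GBV).}\\
{\em Initialization:} Take $z^0\in D_0$, tolerances $\delta_l\in(0,1]$ with
$\delta_l\to0$, and strictly increasing positive integers $p_l$ with
$p_l+\ln\delta_l\to\infty$; for example, $\delta_l=2^{-l}$ and $p_l=l$. Set $l=1$.\\
{\em Step 0:} Set $x=\pi_{D_l}(z^{l-1})$. If $D_l$ is a singleton, go to Step 3.
Otherwise let $\omega$ be a value estimate at $x$.\\
{\em Step 1:} Run Trial $(x;\varepsilon,r,\Lambda)$ for all
$\varepsilon,r\in\{2^j\mid j\in\mathbb Z,\ |j|\le2p_l\}$ and
$\Lambda\in\{1,\ldots,p_l\}$. Compute a value estimate at every candidate.\\
{\em Step 2:} If a candidate $y$ has an estimate $\omega'\le\omega-\delta_l$, set
$x=y$, $\omega=\omega'$, and go to Step 1.\\
{\em Step 3:} Set $z^l=x$, increase $l$ by one, and go to Step 0. {\em (Restart)}

\medskip
Within a stage, the allocation passes from one observation point to the next by the
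bi-coordinate variations of Lemma~\ref{lm:1}. The record $\omega$ is not recomputed
during a stage, so changing errors cannot make the stage cycle.

In the rest of this section, (A1), (A2), and (A3$'$) are assumed. We begin by showing
that $\Phi$ is smooth in the variable $U$, uniformly in $B$.

\begin{lemma}\label{lm:2}
We have $\E\langle H(\xi),U\rangle^2\le2\|U\|^2$ and $\E\|H(\xi)\|^2\le n^2$. If
$\|U\|\le1/2$, then
\[
|\Phi(Z+BU)-\Phi(Z)-\langle G(Z),U\rangle|\le12\,b\,\|U\|^2 .
\]
\end{lemma}
{\bf Proof.} The two moments equal $\|s\|^2+\frac12\|S+S^\top\|^2$ and $m^2+2m$,
respectively. Next, $\Phi(Z+tBU)=\int\varphi(Y(Z,\zeta))q_t(\zeta)\,d\zeta$, where
$q_t$ is the density of $ts+(I+tS)\xi$. With $w=s+S\zeta$, we have
\[
\ln q_t(\zeta)=-\tfrac12\|\zeta-t(I+tS)^{-1}w\|^2-\ln\det(I+tS)+\mathrm{const}.
\]
At $t=0$, the first derivative of this expression is $\langle H(\zeta),U\rangle$, and
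the second is $-\|w\|^2-2\langle S^\top\zeta,w\rangle+\tr S^2$. Therefore the first
derivative of $\Phi(Z+tBU)$ at $0$ is $\langle G(Z),U\rangle$. Under $q_0$ we have
$\E\|w\|^2=\|U\|^2$ and $\E\|S^\top\zeta\|^2=\|S\|^2$. Hence the second derivative at
$0$ is at most $b(2+1+2+1)\|U\|^2$ in absolute value.

For $t\in[0,1]$, apply this bound at the pair $Z+tBU$, with $(I+tS)^{-1}U$ in place of
$U$. The norm of this matrix is at most $2\|U\|$, so the second derivative is bounded
by $24b\|U\|^2$ on $[0,1]$. Taylor's formula completes the proof. \QED

The next lemma is the only place where the observation errors are analyzed. Their
effect on the estimates does not grow with the dimension.

\begin{lemma}\label{lm:3}
Let $p\ge b$. Given the past, each of the following events has probability at least
$1-e^{-\nu}$:

(a) a given estimate of $G(Z)$ or of $\varphi(y)$ has error at most $5(\eta+\delta)$;

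(b) a given execution of Step 3 of a trial returns a candidate $y$ with
$\varphi(y)\le\Phi(Z)+\delta$.
\end{lemma}
{\bf Proof.} (a) Given the history before $\xi$ is drawn, the expectation of $FH(\xi)$
is $G(Z)+\E[\chi H(\xi)]$, where $\chi$ is a random variable with $|\chi|\le\eta$. For
$\|U\|=1$, Lemma~\ref{lm:2} gives $\E[\chi\langle H(\xi),U\rangle]\le\sqrt2\eta$. Thus
each conditional expectation lies within $\sqrt2\eta$ of $G(Z)$.

The deviations from these expectations are martingale differences with second moments
at most $b^2n^2$. Since $b^2n^2/k\le\delta^2/16$, Chebyshev's inequality shows that a
group mean lies farther than $\vartheta=\sqrt2\eta+\delta$ from $G(Z)$ with conditional
probability at most $1/16$. The probability that this happens for at least $\nu+1$
groups is at most $2^{2\nu+1}16^{-\nu-1}\le e^{-\nu}$.

Otherwise, at least $\nu+1$ means lie within $\vartheta$ of $G(Z)$. The selected ball
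then has radius at most $2\vartheta$ and contains one of them. So the error is at most
$3\vartheta\le5(\eta+\delta)$. The proof for values is the same, and the projection
onto $[-p,p]$ does not increase the error.

(b) The variable $\varphi(Y(Z,\xi))+b$ takes values in $[0,2b]$. By Markov's
inequality, each candidate has the required property with probability at least
$\delta/(2b+\delta)\ge\delta/(3p)$. The candidates are independent. \QED

We now construct a direction $U$ that decreases $\Phi$. Its norm may be very large
when the distribution is narrow, and then the error in $\langle\hat G,U\rangle$ is
large as well. The point is that $\tr S$ grows in proportion to this norm.

\begin{lemma}\label{lm:4}
Let $nMR\rho\le\varepsilon$, and let $Z=(v,B)\in\mathcal C$ with $B$ of rank $m$.
Suppose that one of the following conditions holds:

(a) there is a vector $d$ such that $x+d\in D$, $\|d\|\le r$, and
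\begin{equation}\label{eq:dir}
\langle g,d\rangle\le-7\mu\quad\text{whenever }\ g\in\partial\varphi(y),\ y\in D,\
\|y-x\|\le r;
\end{equation}

(b) $\varphi$ is convex on $D$, $r\ge2R$, and $\Phi(Z)-\varphi^*\ge13\mu$.

Then there exist $U=(s,S)$ and $\lambda\ge0$ such that
\begin{gather}
\|U\|\le2\lambda+n,\qquad \tr S\ge\frac{\lambda}{4K}-n,\qquad
P(Z+tBU)\le P(Z)+2t\quad\forall t\in[0,1],\label{eq:U1}\\
\langle G(Z),U\rangle\le-3\mu.\label{eq:U2}
\end{gather}
\end{lemma}
{\bf Proof.} In case (b), let $d=x^*-y^0$, where $y^0=x+v\in D$ and $x^*$ minimizes
$\varphi$ on $D$. In both cases $a^\top d=0$, so $d=\lambda Bw$ for some $\lambda\ge0$
and some unit vector $w\in\mathbb R^m$. Put $\kappa=1/(4K)$ and
\[
U=(\lambda w,\ \kappa\lambda ww^\top)\ \text{ in case (a)},\qquad
U=(\tfrac12\lambda w,\ \kappa\lambda ww^\top-I)\ \text{ in case (b)}.
\]
The first two relations in (\ref{eq:U1}) are immediate.

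In case (a), $BU=(d,\kappa dw^\top)$. Since $x+(\frac12\pm\frac18)d\in D$ and
$\|d\|\le r$, we have $BU/2\in\mathcal C$. In case (b),
$Z+BU=(v+\frac12d,\kappa dw^\top)$. This pair lies in $\mathcal C$, because
$y^0+(\frac12\pm\frac14)d\in D$ and $r\ge2R$. Sublinearity of $P$ now gives the third
relation in (\ref{eq:U1}) in both cases. We also have $\|BU\|\le nR$; in case (b) we
use here that $x+v$ and $KB$ satisfy (\ref{eq:John}).

It remains to prove (\ref{eq:U2}). All rows of $B$ are non-zero, because its columns
span the hyperplane orthogonal to $a$. Let $\Omega$ be the event
\[
|B_i\xi|<K\|B_i\|\ \ (i=1,\ldots,n),\qquad \|B\xi\|<K\|B\|,\qquad
|\langle w,\xi\rangle|<K.
\]
For any matrix $A\ne0$, the ratio $\|A\xi\|^2/\|A\|^2$ is a convex combination of
squares of standard Gaussian variables. Hence
$\E\exp(\|A\xi\|^2/(4\|A\|^2))\le\sqrt2$, and
\[
\Pr(\Omega^c)\le\sqrt2(n+2)e^{-K^2/4}\le3n\rho^4\le\rho^2 .
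\]
The last inequality holds because $\mu\le MR$ in both cases, so that
$\rho\le\varepsilon/(n\mu)\le1/(512n)$.

Let $y=x+v+B\xi$ and $\dot y=B(s+S\xi)$. By Lemma~\ref{lm:2},
\[
\langle G(Z),U\rangle=\lim_{t\searrow0}\E\,Q_t,\qquad
Q_t=\frac{\varphi(\pi_D(y+t\dot y))-\varphi(\pi_D(y))}{t}.
\]
We have $|Q_t|\le M\|\dot y\|$ and $\E\|\dot y\|^2=\|BU\|^2$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:tail}
\E[Q_t;\Omega^c]\le nMR\rho\le\varepsilon .
\end{equation}
On $\Omega$, the point $y$ lies in $D$, satisfies all the box inequalities strictly,
and has $\|y-x\|<r$.

In case (a), $\dot y=(1+\kappa\langle w,\xi\rangle)d$, and the coefficient is at least
$3/4$ on $\Omega$. By (\ref{eq:dir}) and the mean value theorem,
$\limsup_{t\searrow0}Q_t\le-21\mu/4$ on $\Omega$. Fatou's lemma, (\ref{eq:tail}), and
$\Pr(\Omega)\ge2/3$ yield $\langle G(Z),U\rangle\le-7\mu/2+\varepsilon\le-3\mu$.

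In case (b), put $\psi=\varphi\circ\pi_D-\varphi^*$, so that $0\le\psi\le MR$. We have
$y+\dot y=y^0+(\frac12+\kappa\langle w,\xi\rangle)d$, and the coefficient lies in
$[\frac14,\frac34]$ on $\Omega$. By convexity, on $\Omega$ and for $t\le1$,
\[
Q_t\le\psi(y+\dot y)-\psi(y)\le\tfrac34\psi(y^0)-\psi(y).
\]
The event $\Omega$ is invariant under $\xi\mapsto-\xi$, so convexity also gives
$\psi(y^0)\Pr(\Omega)\le\E[\psi(y);\Omega]$. Therefore
\[
\E[Q_t;\Omega]\le-\tfrac14\E[\psi(y);\Omega]\le-\tfrac14(13\mu-MR\rho^2).
\]
Together with (\ref{eq:tail}), this gives
$\langle G(Z),U\rangle\le-13\mu/4+2\varepsilon\le-3\mu$. \QED

It follows that a trial with suitable parameters improves on its center.

\begin{proposition}\label{pro:2}
Let $p\ge\max\{b,\Lambda\}$ and $\varepsilon\ge\max\{\delta,nMR\rho\}$. Suppose that
either condition (a) of Lemma~\ref{lm:4} holds, or $\varphi$ is convex on $D$,
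$r\ge2R$, and $\varphi(x)-\varphi^*\ge14\mu$. If all estimates in the trial have errors
at most $\varepsilon$, then the trial reaches Step 3 with
$\Phi(Z)\le\varphi(x)-4\varepsilon$.
\end{proposition}
{\bf Proof.} In both cases $\mu\le M\min\{r,R\}$. Since $\|c-x\|+\|\bar B\|\le nR$, we
have
\[
\mu P(Z^0)\le\mu\rho\max\{1,nR/r\}\le\varepsilon,\qquad
\Phi(Z^0)\le\varphi(x)+nMR\rho\le\varphi(x)+\varepsilon .
\]
In particular, $Z^0\in\mathcal C$. Define the merit function
\[
J(Z)=\Phi(Z)+\mu P(Z)-T\ln\vol B .
\]
For $\|S\|\le1/2$ we have $\ln\det(I+S)\ge\tr S-\|S\|^2$. The choice of $h$ gives
$(12b+T)h\le\varepsilon$. By (\ref{eq:thr}) and Lemma~\ref{lm:2}, every replacement in
Step 2 therefore satisfies
\[
J(Z+BU)-J(Z)\le-3\varepsilon h+\varepsilon h+(12b+T)h^2\le-\varepsilon h .
\]
Let $Z=(v,B)$ be the final pair. The maximality of $\bar B$ gives
$\vol(KB)\le\vol\bar B$. Hence $T\ln\vol B$ exceeds its initial value by at most
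$Tm\Lambda\le\mu/4$, and
\begin{equation}\label{eq:fin}
\Phi(Z)\le\varphi(x)+2\varepsilon+\mu/4-\mu P(Z)-\bigl(J(Z^0)-J(Z)\bigr).
\end{equation}
If the maximal number of replacements was made, then $J(Z^0)-J(Z)\ge\mu$. In that
case, and also if $P(Z)>1/2$, the assertion follows from (\ref{eq:fin}), because
$\mu\ge512\varepsilon$. In the convex case it also holds if $\Phi(Z)-\varphi^*<13\mu$.

In the remaining situation, Step 2 found no admissible $U$, we have $P(Z)\le1/2$, and
Lemma~\ref{lm:4} applies. Take $U$ and $\lambda$ from that lemma, and set
$t=h/(2\lambda+n)\le1/4$. Then $\|tU\|\le h$ and $Z+tBU\in\mathcal C$. Since
$T/(4K)=8\varepsilon$, the left-hand side of (\ref{eq:thr}) at $tU$ is at most
\[
t\bigl(-3\mu+\varepsilon(2\lambda+n)-8\varepsilon\lambda+Tn+2\mu\bigr)
\le-3\varepsilon t(2\lambda+n)=-3\varepsilon h,
\]
where we used $\mu\ge Tn+4\varepsilon n$. Thus $tU$ is admissible, which is a
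contradiction. \QED

We can now state the main result.

\begin{theorem}\label{thm:1}
Let (A1), (A2), and (A3\/$'$) hold. Then method (GBV) has the following properties.

(i) Stage $l$ makes at most $Cn^3p_l^{10}\delta_l^{-4}$ observations, where $C$ is an
absolute constant. Successive observation points of a stage are joined by at most
$n-1$ feasible bi-coordinate variations.

(ii) Put $\tau_l=\eta_l+\delta_l$ and
$\Lambda_l=\max\{1,\lceil\ln(nMR/\tau_l)\rceil\}$. Suppose that
$p_l\ge\max\{b,\ln(nMR/\delta_l)\}$, which is true for all large $l$. Then, with
probability at least $1-e^{-p_l}$,
\begin{equation}\label{eq:main1}
\Delta_l(z^l)\le10^5\,n\,\Lambda_l^{3/2}\,\tau_l
\end{equation}
and, if $\varphi_l$ is convex on $D_l$,
\begin{equation}\label{eq:main2}
\varphi_l(z^l)-\min_{D_l}\varphi_l\le10^5\,n\,\Lambda_l^{3/2}\,\tau_l .
\end{equation}

(iii) The sequence $\{z^l\}$ is bounded. Almost surely, all its limit points solve
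(\ref{eq:VI}).

(iv) If $f$ is semi-convex, then almost surely $f(z^l)\to f^*$ and all limit points of
$\{z^l\}$ lie in $D^*$.
\end{theorem}
{\bf Proof.} In (i) and (ii) we again omit the index $l$. We may assume that the
feasible set of the stage is not a singleton.

(i) The record $\omega$ stays in $[-p,p]$ and decreases by at least $\delta$ at each
return to Step 1 of the method. So this step is executed at most $3p/\delta$ times,
each time with at most $25p^3$ trials. A trial involves at most $2^{17}np^3/\delta+1$
estimates of $G$ and at most $90p^2/\delta+1$ candidates. Hence the number of all
estimates and trials of the stage, taken together, is at most
\[
N_0=2^{25}np^7\delta^{-2}.
\]
Each estimate uses $(2\nu+1)k=O(n^2p^3\delta^{-2})$ observations. The claim about
variations is Lemma~\ref{lm:1}.

(ii) Since $n/\delta\le e^p$, we have $N_0\le e^{27p}$. With probability at least
$1-N_0e^{-\nu}\ge1-e^{-p}$, the events in Lemma~\ref{lm:3} therefore occur throughout
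the stage. Assume that they do.

Let $x=z^l$, and suppose that (\ref{eq:main1}) or (\ref{eq:main2}) fails. Take
$\Lambda=\Lambda_l\le p$, and let $\varepsilon$ be the power of two in $[5\tau,10\tau)$.
Then $\varepsilon\ge\max\{\delta,nMR\rho\}$, and all estimates have errors at most
$\varepsilon$. By (\ref{eq:par}), $14\mu<10^5n\Lambda^{3/2}\tau$. The left-hand sides of
(\ref{eq:main1}) and (\ref{eq:main2}) are at most $MR$. Hence
$e^{-p}\le\delta\le\varepsilon\le MR\le e^p$, and $\varepsilon$ is among the values used
by the method.

If (\ref{eq:main1}) fails, choose $u$ for which the minimum in (\ref{eq:gap}) exceeds
$14\mu$. Let $r$ be the power of two in $(\|u-x\|/2,\|u-x\|]$, and let $d=(u-x)/2$. Then
condition (a) of Lemma~\ref{lm:4} holds. Moreover, $e^{-p}\le\delta/M\le r\le R\le e^p$,
so $r$ is also among the values used. If (\ref{eq:main2}) fails, take $r=4^p\ge2R$.

In either case, Proposition~\ref{pro:2} applies to one of the trials in the last
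execution of Step 1. By Lemma~\ref{lm:3}(b), this trial returns a candidate $y$ with
$\varphi(y)\le\varphi(x)-4\varepsilon+\delta$. Its value estimate satisfies
\[
\omega'\le\varphi(x)-3\varepsilon+\delta\le\omega-2\varepsilon+\delta\le\omega-\delta .
\]
So the stage could not have ended at $x$, which is a contradiction.

(iii) By Lemma~\ref{lm:1}, the sequence $\{z^l\}$ is bounded and its limit points lie in
$D$. Since $\sum_le^{-p_l}<\infty$ and $\Lambda_l^{3/2}\tau_l\to0$, part (ii) and the
Borel--Cantelli lemma give $\Delta_l(z^l)\to0$ almost surely. Fix such a realization, and
suppose that a limit point $\bar z$ does not solve (\ref{eq:VI}).

By compactness and the minimax theorem, there are $u\in D$ and $\gamma>0$ with
$\langle g,\bar z-u\rangle\ge2\gamma$ for all $g\in\partial f(\bar z)$. By (A3$'$)(b),
there is $r\in(0,R]$ such that, for all large $l$,
\[
\langle g,\bar z-u\rangle\ge\gamma\quad\text{whenever }\
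g\in\partial\varphi_l(y),\ y\in D_l,\ \|y-\bar z\|\le2r .
\]
The points $u^l=\pi_{D_l}(u)$ tend to $u$. We use the point $z^l+(r/R)(u^l-z^l)$ in
(\ref{eq:gap}). For large $l$ with $\|z^l-\bar z\|\le r$, this gives
\[
\Delta_l(z^l)\ge\frac rR\bigl(\gamma-M\|z^l-\bar z\|-M\|u^l-u\|\bigr).
\]
Along a subsequence converging to $\bar z$, the right-hand side tends to $r\gamma/R>0$.
This contradicts $\Delta_l(z^l)\to0$.

(iv) By (iii) and semi-convexity, almost surely all limit points lie in $D^*$. Since
$\{z^l\}$ is bounded and $f$ is continuous near $X$, it follows that $f(z^l)\to f^*$.
\QED

\section{Modifications and applications}\label{s5}

We first apply the theorem to data that never wait for the method. Suppose that the pair
$(f_t,D_t)$ is available only at time $t$, and that at this time we may observe a single
number $f_t(x^t)+\zeta_t$ at a point $x^t\in D_t$.

By Theorem~\ref{thm:1}(i), we can assign to stage $l$ in advance a block $I_l$ of
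consecutive times that is long enough for all its observations and variations. Let $t_l$
be the first time of this block, and run the stage on the set $D_{t_l}$. This produces
points $w^t\in D_{t_l}$, $t\in I_l$, with at most one bi-coordinate variation per unit of
time. We observe at $x^t=\pi_{D_t}(w^t)$; as in \cite{Kon16}, the projection is needed only
because the feasible set changes.

\begin{corollary}\label{cor:1}
Let (A1) and (A2) hold. Let each $f_t$ be an arbitrary bounded function on $D_t$, and
suppose that $\sup_{D_t}|f_t-f|\to0$. Let the variables $\zeta_t$ have zero conditional
means and uniformly bounded conditional variances. Then the conclusions of
Theorem~\ref{thm:1} hold for the process above, where for all large $l$ we have
$\varphi_l=f$ and
\[
\eta_l=\max_{t\in I_l}\Bigl\{\sup_{D_t}|f_t-f|+M_f\,d_H(D_t,D_{t_l})\Bigr\}.
\]
Here $M_f$ is a Lipschitz constant of $f$ on a neighborhood of $X$.
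\end{corollary}
{\bf Proof.} For large $t$, the sets $D_t$ lie in this neighborhood. Hence
$|f_t(x^t)-f(w^t)|\le\eta_l$ for $t\in I_l$ and large $l$, and $\eta_l\to0$ by
Lemma~\ref{lm:1}. For the finitely many earlier stages, take $\varphi_l=0$ and a
sufficiently large $\eta_l$. The observations have uniformly bounded conditional second
moments, so (A3$'$) holds. \QED

Next, when (A3) holds, the words ``almost surely'' can be removed by combining the two
methods. Before each execution of Step 1 of (GBV), run the inner iterations of (BCV) from
$x$ until its restart test is met, and let $\omega$ be the value estimate at the new
point. These iterations are finite in number \cite{Kon16}, and with exact observations they
do not increase $\omega$. So Theorem~\ref{thm:1} remains valid, apart from the count of the
added steps. Each $z^l$ now passes the restart test of (BCV), which is the only property
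of $z^l\in D_l$ used in the convergence proof of \cite[Theorem 1]{Kon16}. Therefore (iii)
and (iv) hold for every realization.

Finally, we show that no method with polynomially many observations can improve the factor
$n$ in (\ref{eq:main2}) by more than logarithms, even if $\eta$ is known and the data are
frozen. The argument is a short adaptation of the hidden direction construction of
\cite{RL16} to our feasible set. We do not prove a corresponding lower bound for
(\ref{eq:main1}).

\begin{proposition}\label{pro:3}
Let $D=\{x\in[-1,1]^n\mid\sum_ix_i=0\}$, and let $N$ be such that
$\theta=\bigl(2\ln(8N+8)/(n-1)\bigr)^{1/2}\le1/2$. Put $\eta=12\theta^3$. For any randomized
method that makes at most $N$ observations and returns $z\in D$, there are a convex
$2$-Lipschitz function $\varphi$ and observations with errors at most $\eta$ such that,
with probability at least $3/4$,
\[
\varphi(z)-\min_D\varphi\ge\frac{(n-1)\,\eta}{24\ln(8N+8)} .
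\]
\end{proposition}
{\bf Proof.} The right-hand side equals $\theta$. For a unit vector $w$ with $\sum_iw_i=0$,
write $\sigma=\langle x,w\rangle$ and define
\[
\chi_w(x)=\max\{\langle u,x\rangle\mid\|u\|\le1,\ |\langle u,w\rangle|\le\theta\},
\]
\[
\varphi_w(x)=\max\{\|x-\sigma w\|-\theta\sigma,\ 2\chi_w(x)-3\theta\},\qquad
F_0(x)=\max\{\|x\|,\ 2\|x\|-3\theta\}.
\]
The function $\varphi_w$ is convex and $2$-Lipschitz. Also, $w\in D$ and
$\varphi_w(w)=-\theta$.

On the set $A_w=\{x\mid|\sigma|\le\theta\|x\|\}$ we have $\chi_w(x)=\|x\|$, and the first
term in $\varphi_w$ differs from $\|x\|$ by at most $2\theta^2\|x\|$. Thus $\varphi_w\ge0$
on $A_w$. If $x\in A_w$ and $\|x\|\ge6\theta$, the second terms dominate and
$\varphi_w(x)=F_0(x)$. Hence $|\varphi_w-F_0|\le12\theta^3$ on all of $A_w$. Let the
observations equal $F_0$ on $A_w$ and $\varphi_w$ elsewhere.

Choose $w$ uniformly at random. For a fixed $x\in D$, the spherical cap estimate
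\cite[Lemma 2.2]{Bal97} gives $\Pr(x\notin A_w)\le2e^{-(n-1)\theta^2/2}=1/(4N+4)$. The run
of the method on $F_0$ does not depend on $w$. With probability at least $3/4$, all its
observation points and its output lie in $A_w$. In that event it coincides with the actual
run, and $\varphi_w(z)\ge0$. By averaging, some fixed $w$ has the required property. \QED

\section{Conclusions}

We extended the convergence theorem of \cite{Kon16} to approximations that may be
discontinuous, noisy, and different at every step, while still avoiding concordance rules.
We also obtained a polynomial bound on the length of each stage and an error estimate that
is nearly linear in the unknown bias. For convex problems, its dependence on the dimension
is optimal up to logarithms. The results are theoretical: the constants are large, and we
have not carried out computational experiments. It remains open whether the same estimates
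can be achieved without an auxiliary matrix.

\end{document}
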